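\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\nul}{\mathrm{null}}
\allowdisplaybreaks

\begin{document}
\title{A Uniform Kraft Inequality for Finite-State Encoders\\
and Its Converse under State Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merhav showed that the Kraft matrix $K$ of an information lossless
finite-state encoder has spectral radius at most one, and asked whether this
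condition is sufficient. We strengthen the inequality and answer the question.
For an encoder with $s$ states and $\alpha\ge2$ input letters, reducible or
not, every entry of every power of $K$ is at most $s\log_2\alpha$. The earlier
uniform bound required irreducibility and was exponential in $s$. The new one
is tight within a constant factor, and within a factor of $2+o(1)$ for large
$s$ when $\alpha$ is a power of two. Conversely, if states may be split, then
prescribed transitions and output lengths can be realized losslessly if and
only if the powers of $K$ are bounded and every cycle emits at least one bit.
If states may not be split, realizability is NP-complete. Losslessness here
means that the output and the two end states determine the input, whose length
is not given to the decoder. For irreducible encoders, giving the length makes
no difference.
\end{abstract}

\section{Introduction}

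The inequality of Kraft \cite{Kraft49} and McMillan \cite{McMillan56} tells us
exactly which lists of integers are the codeword lengths of a uniquely
decodable code. Its necessity yields the converse to the lossless source
coding theorem. Its sufficiency reduces the design of a code to the choice of
its lengths.

For finite-state (FS) encoders, attention has centered on necessity. Ziv and
Lempel \cite[Lemma 2]{ZL78} proved a generalized Kraft inequality (GKI) for
information lossless (IL) FS encoders, in which the Kraft sum over blocks of
$n$ letters is bounded by a quantity that grows linearly with $n$. Merhav
\cite{Merhav26} replaced it by a single-letter statement: the spectral radius
$\rho(K)$ of the encoder's Kraft matrix is at most one. A spectral condition of
the same kind was given by Dalai and Leonardi \cite{DL08} for uniquely
decodable codes of constrained sources. They traced it to Shannon's formula for
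the capacity of a noiseless channel, and noted that it is not sufficient in
their setting.

Two gaps remain after \cite{Merhav26}. First, the condition $\rho(K)\le1$ does
not keep the Kraft sums bounded. A bound independent of $n$ is proved there
only for irreducible encoders. It equals $2^{(s-1)L_{\max}}$, where $s$ is the
number of states and $L_{\max}$ is the length of the longest output word. The
same bound is used in the later work \cite{Merhav26b}, and we know of no
published improvement. Second, the sufficiency of $\rho(K)\le1$ is left as an
open question.

In this paper we address both gaps. We take an encoder to be IL if its input
can be recovered from the output and the two end states alone, and we assume
that the input alphabet has $\alpha\ge2$ letters. We show that the entries of
$K^n$ never exceed $s\log\alpha$, whether or not the encoder is irreducible,
and that this is the right order in both $s$ and $\alpha$.

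The stronger inequality has a converse. Suppose that a next-state function and
output lengths are prescribed, and that the encoder may split each state into
finitely many copies, while emitting exactly the prescribed number of bits at
every step. Then an IL encoder exists if and only if the powers of $K$ are
bounded and every cycle emits at least one bit. This criterion reduces to
$\rho(K)\le1$ in the irreducible case and is strictly stronger in general. If
splitting is forbidden, the existence question is NP-complete. In that setting
no criterion that can be checked in polynomial time is both necessary and
sufficient, unless $\mathrm{P}=\mathrm{NP}$.

Two of our tools come from earlier work. The upper bound adapts an averaging
argument that Norris, Peres and Zhai \cite[Lemma 2.1]{NPZ14} used for hitting
times of Markov chains. The converse starts from state splitting along an
approximate eigenvector, a technique of constrained coding \cite{ACH83},
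\cite{AFKM86} (see also \cite{BBP00}), combined with backward decoding as in
asymmetric numeral systems \cite{Duda13}, \cite{YI26}.

The paper is organized as follows. Section \ref{model} fixes the model and
recalls the known inequalities. Section \ref{basic} proves the uniform GKI, and
Section \ref{suff} proves its converse. Section \ref{irred} constructs
irreducible encoders, which give the tightness and hardness results. Section
\ref{converses} derives lower bounds on the code length.

\section{Notation, Model and Background}
\label{model}

Logarithms are to the base 2. The input alphabet $\calX$ has $\alpha\ge2$
letters, two of which are called 0 and 1. The set of finite strings over
$\calX$, including the empty string `null', is $\calX^*$. We write $|w|$ for the
number of letters of an input string $w$, and $L(y)$ for the length of a binary
string $y$. Inequalities between vectors or matrices are meant entrywise.

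As in \cite{ZL78} and \cite{Merhav26}, an FS encoder has a set $\calZ$ of $s$
states, an output function $f:\calZ\times\calX\to\{0,1\}^*$ and a next-state
function $g:\calZ\times\calX\to\calZ$. It responds to $x_1,x_2,\ldots$ by
\begin{equation}
y_i=f(z_i,x_i),\qquad z_{i+1}=g(z_i,x_i).
\end{equation}
For $w\in\calX^*$, we denote by $f(z,w)$ the concatenated output and by
$g(z,w)$ the final state when $w$ is read from state $z$. The encoder is
\emph{IL} if for every $z$, the map $w\mapsto(f(z,w),g(z,w))$ is one-to-one on
$\calX^*$. It is \emph{irreducible} if each state can be reached from each
other state.

A \emph{length assignment} is a pair $(g,\ell)$, where $g$ is a next-state
function and $\ell:\calZ\times\calX\to\{0,1,2,\ldots\}$. The largest value of
$\ell$ is $L_{\max}$. The length assignment of an encoder is given by
$\ell(z,x)=L[f(z,x)]$. We regard a pair $(z,w)$ as a \emph{path} of $|w|$ steps
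from $z$ to $g(z,w)$. Its length $\ell(z,w)$ is the sum of the lengths of its
transitions, and its \emph{weight} is $2^{-\ell(z,w)}$. An \emph{idle cycle} is
a closed path of length zero with at least one step. The \emph{Kraft matrix}
of \cite{Merhav26} is
\begin{equation}
K_{zz'}=\sum_{\{x:~g(z,x)=z'\}}2^{-\ell(z,x)},
\end{equation}
so that $[K^n]_{zz'}$ is the total weight of the $n$-step paths from $z$ to
$z'$. Since there are only $2^l$ binary strings of length $l$, every IL encoder
satisfies the \emph{counting condition}
\begin{equation}
\label{count}
\bigl|\{w\in\calX^*:~g(z,w)=z',~\ell(z,w)=l\}\bigr|\le2^l
\qquad\mbox{for all }z,z'\in\calZ,~l\ge0.
\end{equation}

The known GKIs are consequences of (\ref{count}). That of Ziv and Lempel reads
\begin{equation}
\label{zl}
\sum_{x^n\in\calX^n}2^{-\min_z\ell(z,x^n)}\le
s^2\left[1+\log\left(1+\frac{\alpha^n}{s^2}\right)\right].
\end{equation}
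Theorem 1 of \cite{Merhav26} is the inequality $\rho(K)\le1$, and Theorem 2
there states that for irreducible IL encoders,
\begin{equation}
\label{old}
[K^n]_{zz'}\le2^{(s-1)L_{\max}}.
\end{equation}

One may also consider a decoder that is told the number of input letters. Call
an encoder \emph{IL at known length} if $w\mapsto(f(z,w),g(z,w))$ is one-to-one
on $\calX^n$ for every $z$ and $n$. The inequalities just quoted need only this
weaker property. For reducible encoders the two notions differ (see Example
\ref{jordan}), but otherwise they agree.

\begin{proposition}
\label{same}
An irreducible encoder that is IL at known length is IL.
\end{proposition}

\begin{proof}
Suppose that $w\ne w'$ give the same output and final state from $z$. By
appending a common suffix, we may assume that this final state is $z$. The
inputs $ww'$ and $w'w$ then agree in their number of letters, output and final
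state, so $ww'=w'w$. Hence one of $w,w'$ is a proper prefix of the other, say
$w'=wv$, and $(z,v)$ is an idle cycle. By irreducibility, there is a closed
path $(z,v')$ whose first letter differs from that of $v$. The distinct inputs
$vv'$ and $v'v$ agree in their number of letters, output and final state,
which is a contradiction.
\end{proof}

\section{The Uniform Generalized Kraft Inequality}
\label{basic}

Our first result is the following.

\begin{theorem}
\label{main}
For every IL FS encoder, and more generally for every length assignment that
satisfies (\ref{count}), we have for all $z,z'\in\calZ$ and all $n\ge0$,
\begin{equation}
\label{new}
[K^n]_{zz}\le1\qquad\mbox{and}\qquad[K^n]_{zz'}\le s\log\alpha.
\end{equation}
Consequently,
\begin{equation}
\label{sums}
\sum_{x^n\in\calX^n}2^{-\ell(z,x^n)}\le s^2\log\alpha
\qquad\mbox{and}\qquad
\sum_{x^n\in\calX^n}2^{-\min_z\ell(z,x^n)}\le s^3\log\alpha.
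\end{equation}
\end{theorem}

Before proving the theorem, we compare it with the earlier inequalities.
\begin{enumerate}
\item For $s=n=1$, the first part of (\ref{new}) is the classical Kraft
inequality.
\item Boundedness of the powers implies $\rho(K)\le1$. It also implies that
every eigenvalue of modulus one has only Jordan blocks of size one.
\item For $s\ge2$, the bound is never worse than (\ref{old}). Indeed, the row
sums of $K$ are at least $\alpha2^{-L_{\max}}$, so $\rho(K)\le1$ forces
$\log\alpha\le L_{\max}$. Hence
$s\log\alpha\le2(s-1)L_{\max}\le2^{(s-1)L_{\max}}$.
\item The right-hand side of (\ref{zl}) grows like $s^2n\log\alpha$. By
(\ref{sums}), the factor $n$ may be replaced by $s$, however long the block.
\end{enumerate}

The proof uses two lemmas. The first is the counting argument of \cite{ZL78},
applied to all block lengths up to $n$ together.

\begin{lemma}
\label{partial}
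If (\ref{count}) holds, then $\sum_{m=0}^n[K^m]_{zz'}\le1+n\log\alpha$.
\end{lemma}

\begin{proof}
Let $M$ be the number of paths from $z$ to $z'$ with at most $n$ steps. Then
$M\le\sum_{m=0}^n\alpha^m\le2\alpha^n-1$. Write $M+1=2^k(1+t)$ with $k$ an
integer and $0\le t<1$. Subject to (\ref{count}), the total weight of $M$ paths
is largest when $2^l$ of them have length $l$ for each $l<k$, and the remaining
$t2^k$ have length $k$. The total weight is therefore at most
\[
k+t\le k+\log(1+t)=\log(M+1)\le1+n\log\alpha.\qedhere
\]
\end{proof}

The second lemma bounds a single power by the average of the powers up to it.
It plays the role of the Kreiss matrix theorem (see \cite{Spijker91}), but
nonnegativity permits an elementary proof. The idea of summing over the
intermediate time is taken from \cite{NPZ14}.

\begin{lemma}
\label{average}
Let $A$ be a nonnegative $s\times s$ matrix such that the diagonal entries of
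all its powers are at most one. Then for every $n\ge0$,
\begin{equation}
A^n\le\frac{s}{n+1}\sum_{m=0}^nA^m.
\end{equation}
\end{lemma}

\begin{proof}
Give each walk on the index set the product of the entries of $A$ along it as
its weight. Fix indices $z$, $z'$ and $\sigma$. Let $\varphi_j$ be the total
weight of the $j$-step walks from $z$ that are at $\sigma$ at time $j$ and at no
earlier time. Splitting a walk at its first visit to $\sigma$ gives
\begin{equation}
\label{first}
[A^i]_{z\sigma}=\sum_{j=0}^i\varphi_j[A^{i-j}]_{\sigma\sigma}
\le\sum_{j=0}^i\varphi_j.
\end{equation}
It also gives
\begin{equation}
\label{second}
\sum_{j=0}^m\varphi_j[A^{m-j}]_{\sigma z'}\le[A^m]_{zz'},
\end{equation}
because the left-hand side is the weight of those $m$-step walks from $z$ to
$z'$ that visit $\sigma$. Applying (\ref{first}) and then (\ref{second}), we get
\begin{equation}
\sum_{i=0}^n[A^i]_{z\sigma}[A^{n-i}]_{\sigma z'}
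\le\sum_{\substack{j,k\ge0\\ j+k\le n}}\varphi_j[A^k]_{\sigma z'}
\le\sum_{m=0}^n[A^m]_{zz'}.
\end{equation}
Now sum over the $s$ values of $\sigma$. The left-hand side becomes
$(n+1)[A^n]_{zz'}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{partial}, for every $j\ge1$,
\[
([K^n]_{zz})^j\le[K^{nj}]_{zz}\le1+nj\log\alpha.
\]
Letting $j\to\infty$ shows that $[K^n]_{zz}\le1$. Thus Lemma \ref{average}
applies to $K$, and together with Lemma \ref{partial} it yields
\begin{equation}
[K^n]_{zz'}\le s\cdot\frac{1+n\log\alpha}{n+1}\le s\log\alpha,
\end{equation}
since $\log\alpha\ge1$. Summation over $z'$ gives the first part of
(\ref{sums}). The second follows from
$2^{-\min_z\ell(z,x^n)}\le\sum_z2^{-\ell(z,x^n)}$.
\end{proof}

\begin{example}
\label{jordan}
Let $\calX=\{0,1,2,3\}$ and $\calZ=\{\mathrm{A},\mathrm{B}\}$. In state A every
letter has length one. The letters 0 and 1 keep the state, and the letters 2
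and 3 lead to B. In state B every letter has length two and keeps the state.
Then
\begin{equation}
K=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad
K^n=\begin{pmatrix}1&n\\0&1\end{pmatrix}.
\end{equation}
Although $\rho(K)=1$, Theorem \ref{main} shows that no IL encoder has these
lengths.

Now let $f(\mathrm{A},x)$ be the parity of $x$, and let $f(\mathrm{B},x)$ be its
two-bit representation. This encoder is IL at known length: if $n$ letters
produce $l$ bits, then exactly the last $l-n$ letters were read in state B, and
the output and final state identify each letter. So for reducible encoders,
Theorem \ref{main} does not extend to a decoder that is told $n$.
\end{example}

\section{Sufficiency under State Splitting}
\label{suff}

We next ask which length assignments can be realized by an IL encoder that may
keep additional finite memory.

\begin{definition}
A \emph{refinement} of $(g,\ell)$ is an FS encoder $(f',g')$ over $\calX$, with
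a state set $\calZ'$ and a map $\pi$ of $\calZ'$ onto $\calZ$, such that for all
$\zeta\in\calZ'$ and $x\in\calX$,
\begin{equation}
\pi(g'(\zeta,x))=g(\pi(\zeta),x),\qquad L[f'(\zeta,x)]=\ell(\pi(\zeta),x).
\end{equation}
\end{definition}

A refinement thus emits the prescribed number of bits at every step of every
input, with no overhead. For sets of states $\calC$ and $\calD$, let
$K_{\calC\calD}$ denote the corresponding submatrix of $K$. A \emph{class} is a
strongly connected component of the transition graph. A class $\calC$ is
\emph{critical} if $\rho(K_{\calC\calC})=1$.

\begin{theorem}
\label{iff}
For a length assignment $(g,\ell)$, the following are equivalent.
\begin{enumerate}
\item[(i)] It has an IL refinement.
\item[(ii)] It has no idle cycle, and the powers of $K$ are bounded.
\item[(iii)] It has no idle cycle, $\rho(K)\le1$, and no critical class can be
reached from another critical class.
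\end{enumerate}
If $g$ is irreducible, these conditions are equivalent to $\rho(K)\le1$. When
they hold, there is then an irreducible IL refinement with at most
$s\,2^{(s-1)(2L_{\max}+1)}$ states.
\end{theorem}

Condition (iii) is a single-letter condition. Its equivalence with (ii) is a
standard fact about nonnegative matrices (see \cite{Rothblum75}). The content
of the theorem is their equivalence with (i). Example \ref{jordan} shows that
$\rho(K)\le1$ alone is not sufficient, however many states are added.

We begin with the state-splitting step.

\begin{lemma}
\label{split}
Suppose that $(g,\ell)$ has no idle cycle, and that $uK\le u$ for a row vector
$u$ of positive integers. Then there is an IL refinement with $\sum_zu_z$
states.
\end{lemma}

\begin{proof}
The states are the pairs $(z,i)$ with $0\le i<u_z$, and $\pi(z,i)=z$. Fix $z'$,
and give each triple $(z,i,x)$ with $g(z,x)=z'$ a half-open interval of size
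$2^{-\ell(z,x)}$. These sizes add up to $[uK]_{z'}\le u_{z'}$. Place the
intervals side by side in $[0,u_{z'})$, starting at 0, in order of
nonincreasing size. The left endpoint of each interval is then a multiple of
its size. It therefore has an integer part $j<u_{z'}$ and a fractional part
given by a string $y$ of $\ell(z,x)$ binary digits. On input $x$, let the state
$(z,i)$ move to $(z',j)$ and emit $y$ in reverse order.

The intervals are disjoint. Hence, if two distinct transitions enter the same
state, neither output is a suffix of the other. Consider two paths with the
same end states and the same output. If both are nonempty, the outputs of
their last transitions are suffixes of one string, so these transitions
coincide and can be removed. Repeat this until one path is empty. The other is
then a closed path of length zero. It must be empty too, since otherwise $\pi$
would map it to an idle cycle. Thus the two paths were equal.
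\end{proof}

No such vector $u$ exists when a critical class can be entered from outside.
In that case we shall decode the first part of the output forward and the rest
backward. The following buffering argument lets us join the two parts without
changing any length.

\begin{lemma}
\label{buffer}
Let $(f^\circ,g^\circ)$ be an IL FS encoder, and let $\pi$ map its states onto
$\calZ$, with $\pi(g^\circ(\zeta,x))=g(\pi(\zeta),x)$. Suppose that there are
nonnegative integers $d(\zeta)$ such that for all $\zeta$ and $x$,
\begin{equation}
\label{potential}
L[f^\circ(\zeta,x)]=\ell(\pi(\zeta),x)+d(g^\circ(\zeta,x))-d(\zeta).
\end{equation}
Then $(g,\ell)$ has an IL refinement.
\end{lemma}

\begin{proof}
Use the states $(\zeta,\beta)$ with $\beta\in\{0,1\}^{d(\zeta)}$, and map
$(\zeta,\beta)$ to $\pi(\zeta)$. On input $x$, write the concatenation
$\beta f^\circ(\zeta,x)$ as $y\beta'$, where $L(y)=\ell(\pi(\zeta),x)$ and
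$L(\beta')=d(g^\circ(\zeta,x))$. This is possible by (\ref{potential}). Emit
$y$ and move to $(g^\circ(\zeta,x),\beta')$. This defines a refinement. If an
input $w$ leads from $(\zeta,\beta)$ to $(\zeta',\beta')$ with output $y$, then
$\beta f^\circ(\zeta,w)=y\beta'$ by induction. So the end states and $y$
determine $\zeta$, $f^\circ(\zeta,w)$ and $\zeta'$, and these determine $w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{iff}]
\emph{(i) implies (ii).} Repeating an idle cycle would give infinitely many
inputs with null output, which finitely many final states cannot distinguish.
Next, let $K'$ be the Kraft matrix of the refinement, and let $\pi(\zeta)=z$.
Then
\[
[K^n]_{zz'}=\sum_{\{\zeta':~\pi(\zeta')=z'\}}[(K')^n]_{\zeta\zeta'},
\]
and the right-hand side is bounded in $n$ by Theorem \ref{main}.

\emph{(ii) implies (iii).} Clearly $\rho(K)\le1$. Suppose that a critical class
$\calC'$ can be reached from another critical class $\calC$. Choose a path from
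some $z\in\calC$ to some $z'\in\calC'$ with no interior state in either class.
Let it have $r$ steps and weight $\gamma$. Attaching closed paths at its two
ends gives distinct paths, so
\begin{equation}
\label{quad}
\sum_{m=0}^{2n+r}[K^m]_{zz'}\ge\gamma
\left(\sum_{m=0}^n[K^m]_{zz}\right)\left(\sum_{m=0}^n[K^m]_{z'z'}\right).
\end{equation}
By the Perron--Frobenius theorem, the submatrix of a critical class is
diagonally similar to an irreducible stochastic matrix. Hence each sum on the
right, divided by $n$, has a positive limit. The right-hand side of
(\ref{quad}) thus grows quadratically, whereas (ii) makes the left-hand side
$O(n)$.

\emph{(iii) implies (i).} Now let $\calC$ be the union of the critical classes.
Let $\calU$ be the set of states outside $\calC$ from which $\calC$ can be
reached, and let $\calD$ consist of the remaining states. Any of these sets may
be empty, in which case the corresponding terms below are omitted. By (iii), no
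transition leaves $\calV=\calC\cup\calD$, and $K_{\calC\calC}$ is block diagonal
with one block for each critical class. Also $K_{\calD\calC}=0$, and both
$K_{\calU\calU}$ and $K_{\calD\calD}$ have spectral radius less than one.

We first treat $\calV$. Each block of $K_{\calC\calC}$ is rational and has the
simple Perron eigenvalue one. So there is a positive rational row vector
$u_\calC$ with $u_\calC K_{\calC\calC}=u_\calC$. With $\mathbf{1}$ the all-one
row vector, put
\begin{equation}
u_\calD=(u_\calC K_{\calC\calD}+\mathbf{1})(I-K_{\calD\calD})^{-1}.
\end{equation}
Then $u=(u_\calC,u_\calD)$ is positive and rational, and
$uK_{\calV\calV}=(u_\calC,u_\calD-\mathbf{1})\le u$. After clearing
denominators, Lemma \ref{split} gives an IL refinement $E_\calV$ of the
restriction of $(g,\ell)$ to $\calV$. If $\calU$ is empty, we are done.

Otherwise, choose $m\ge1$ such that all row sums of $(K_{\calU\calU})^m$ are at
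most $1/2$. For each $z\in\calU$, the classical Kraft theorem gives a prefix
code for the strings $w\in\calX^m$ with $g(z,w)\in\calU$, in which the codeword
of $w$ has length $\ell(z,w)$ and begins with 0. Choose $T$ so large that the
input strings of at most $m$ letters can be indexed by $T-1$ bits.

We define an auxiliary encoder $E^\circ$. It contains $E_\calV$, together with
the states $(z,w)$ for which $z\in\calU$, $|w|<m$ and $g(z,w)\in\calU$. We set
$\pi(z,w)=g(z,w)$. On input $x$ in state $(z,w)$, let $z'=g(z,wx)$ and proceed
as follows.
\begin{enumerate}
\item If $z'\in\calU$ and $|wx|<m$, emit nothing and move to $(z,wx)$.
\item If $z'\in\calU$ and $|wx|=m$, emit the codeword of $wx$ in the code of
$z$, and move to $(z',\nul)$.
\item If $z'\in\calV$, emit a 1, the index of $wx$, and $\ell(z,wx)$ zeros. Move
to a fixed state of $E_\calV$ that is mapped to $z'$.
\end{enumerate}
This encoder is IL. Starting from $(z,w)$, the decoder reads codewords from
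left to right, and each codeword tells it which code comes next. If the output
is exhausted before a word beginning with 1 is met, the final state supplies
the unfinished block. Otherwise, that word reveals the last block, its own
length, and the state at which $E_\calV$ is entered. The remaining input is then
determined because $E_\calV$ is IL. In both cases the known prefix $w$ is
removed from the first block.

Finally, put $d(z,w)=mL_{\max}-\ell(z,w)$, and put $d=mL_{\max}+T$ on the states
of $E_\calV$. In the three cases above, both sides of (\ref{potential}) equal
$0$, $\ell(z,wx)$ and $\ell(z,wx)+T$, respectively. Inside $E_\calV$,
(\ref{potential}) holds because $d$ is constant there. Lemma \ref{buffer} now
gives (i).

\emph{The irreducible case.} Let $g$ be irreducible and let $\rho(K)\le1$.
Suppose that $(z,v)$ is an idle cycle, and take a closed path $(z,v')$ with a
different first letter. Repeating $v$ for $|v'|$ times and $v'$ for $|v|$ times
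gives two distinct closed paths of $|v||v'|$ steps, one of them of weight one.
Then $[K^{|v||v'|}]_{zz}>1$, contrary to $\rho(K)\le1$. So there is no idle
cycle, and (iii) holds.

It remains to count states. For $s=1$, take $u=1$ in Lemma \ref{split}. For
$s\ge2$, let $W$ be the adjugate of the integer matrix $2^{L_{\max}}(I-K)$. For
an irreducible nonnegative $K$ and $\lambda\ge\rho(K)$, the adjugate of
$\lambda I-K$ is strictly positive and $\det(\lambda I-K)\ge0$
\cite[Ch.~XIII]{Gantmacher59}. Hence $W(I-K)\ge0$, and any row $u$ of $W$
satisfies the hypothesis of Lemma \ref{split}. Up to sign, $u_z$ is a
determinant of order $s-1$ in which the absolute values in each row sum to at
most $(\alpha+1)2^{L_{\max}}\le2^{2L_{\max}+1}$. Therefore
$u_z\le2^{(s-1)(2L_{\max}+1)}$. To make the refinement irreducible, restrict it
to a class that no transition leaves. The map $\pi$ remains onto because $g$ is
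irreducible.
\end{proof}

\begin{example}
\label{cycle}
The number of states may indeed have to be exponential in $sL_{\max}$. Let
$\alpha=2^a$ and $s=2r$. Arrange the states in a cycle, along which every letter
advances by one step. Let all lengths be zero at the first $r$ states and $2a$
at the others. Then $K^s=I$, so $\rho(K)=1$. From the first state, all
$\alpha^r$ inputs of $r$ letters give null output. An IL refinement therefore
needs at least $\alpha^r=2^{sL_{\max}/4}$ states.
\end{example}

\section{Irreducible FS Encoders: Tightness and Hardness}
\label{irred}

In this section we show that Theorem \ref{main} has the right order, and that
without state splitting the sufficiency problem is computationally hard. Both
facts hold already for irreducible encoders. By Proposition \ref{same}, they
hold whether or not the decoder knows the input length. Throughout the section,
$a=\lfloor\log\alpha\rfloor$ and $b=\lceil\log\alpha\rceil$.

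\begin{theorem}
\label{tight}
Let $\alpha\ge2$.
\begin{enumerate}
\item[(a)] For every $s\ge18$, there is an irreducible IL encoder with at most
$s$ states such that, for some $n$, $z$ and $z'$,
\begin{equation}
[K^n]_{zz'}\ge\left(\sqrt{s/2}-2\right)^2a.
\end{equation}
\item[(b)] For every $s\ge96$, there is an irreducible IL encoder with at most
$s$ states and $L_{\max}\le2b+3$ such that, for some $n$, $z$ and $z'$, the
quantities
\[
[K^n]_{zz'},\qquad\sum_{x^n}2^{-\ell(z,x^n)},\qquad
\sum_{x^n}2^{-\min_\sigma\ell(\sigma,x^n)}
\]
are at least $(s/96)a$, $(s/96)^2a$ and $(s/96)^3a$, respectively.
\end{enumerate}
\end{theorem}

By part (b), the three bounds $s\log\alpha$, $s^2\log\alpha$ and
$s^3\log\alpha$ of Theorem \ref{main} are all tight within absolute constants.
By part (a), when $\alpha$ is a power of two, the best asymptotic constant in
the first bound lies between $1/2$ and $1$. We have not determined its value.

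\begin{theorem}
\label{np}
Given $(g,\ell)$, with the lengths written in unary, it is NP-complete to decide
whether some $f$ with $L[f(z,x)]=\ell(z,x)$ makes $(f,g)$ an IL encoder. The
problem remains NP-hard for irreducible length assignments that have $\alpha=2$
and $L_{\max}\le5$ and satisfy the counting condition (\ref{count}).
\end{theorem}

In particular, on a fixed state set neither $\rho(K)\le1$ nor any other
consequence of (\ref{count}) is sufficient. This conclusion needs no complexity
assumption, because the reduction below turns any graph that is not 4-colorable
into a counterexample.

Both proofs first build an acyclic machine and then complete it. A
\emph{fragment} is an encoder in which some transitions are undefined, there are
no cycles, and every state can be reached from a root $o$. It is
\emph{lossless} if each path is determined by its end states and its output. It
suffices to check this for paths from $o$, since two paths with a common initial
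state can be given a common prefix.

\begin{lemma}
\label{close}
Let $F$ be a lossless fragment with $h$ states.
\begin{enumerate}
\item[(a)] $F$ extends to an irreducible IL encoder on the same states.
\item[(b)] If all output words of $F$ have at most $b+1$ bits, then $F$ extends
to an irreducible IL encoder with $3h$ states and $L_{\max}=2b+3$. The added
transitions do not depend on the output words of $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $M$ be the largest length of a path in $F$. Let each undefined
transition $(z,x)$ lead to $o$ and emit the marker $0^{M+1}1$, followed by a
fixed-length index of $(z,x)$. Since $F$ is acyclic, every state leads to $o$,
and the encoder is irreducible.

A path uses a new transition if and only if its output has more than $M$ bits.
If it uses none, it is determined because $F$ is lossless. Otherwise, let $y_0$
be the output that precedes the first new transition. Since $L(y_0)\le M$, no
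occurrence of the marker ends inside $y_0$. The first occurrence is therefore
the one emitted by that transition. This identifies $y_0$ and $(z,x)$, and hence
the initial segment in $F$. Decoding continues from $o$ with a shorter output.

(b) Number the states of $F$ from 1 to $h$, so that state $h$ has an undefined
transition. Let $c(x)$ be a $b$-bit index of the letter $x$. Add a chain of
states $t_{2h},\ldots,t_1$, and write $t_0=o$. An undefined transition $(j,x)$
leads to $t_{h+j}$ and emits the \emph{exit word} $0c(x)$. For $i\ge1$, the state
$t_i$ moves on input $x$ to $t_{i-1}$ and emits the \emph{chain word} $1c(x)$.
For $i=1$, it also appends the terminator $10^{b+1}$. The resulting encoder is
irreducible.

From an initial state in the chain, the letters are read off directly until the
output ends or $o$ is reached. So assume that the initial state is in $F$. The
initial segment in $F$ and the first exit word, if there is one, occupy at most
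$h(b+1)$ bits. A concatenation of chain words does not contain $0^{b+1}$, and a
complete passage through the chain has more than $h$ chain words. Consequently,
the path completes a passage if and only if its output, with the first $h(b+1)$
bits deleted, contains $0^{b+1}$. In that case the first such occurrence locates
the first terminator.

If no passage is completed and the final state is in $F$, then the path lies in
$F$ and is determined. In the remaining cases, the decoder knows where the exit
and chain words of the first passage end, namely at the first terminator or at
the end of the output. It also knows the state $t_i$ at which that passage
stops, which is $t_0$ or the final state, respectively. It reads blocks of $b+1$
bits backward until it meets a block that begins with 0, which is the exit
word. If it has passed $N$ chain words, then $F$ was left from the state
$j=i+N-h$. The letters of the passage are now known, and so are the output and
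the last state of the initial segment, which determine that segment. After a
terminator, decoding continues from $o$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tight}]
Fix an integer $q\ge2$. For $r\ge1$, an \emph{$r$-ladder} is a fragment that runs
for $q-1$ rounds of $r+1$ steps each. It is either active or idle, and it starts
active. At the first step of a round, an active ladder emits nothing. It stays
active on the letter 0 and becomes idle on the letter 1. At each of the other
$r$ steps, an active ladder accepts $2^a$ letters and emits the $a$-bit index of
the letter read. An idle ladder accepts only the letter 0, emits nothing and
stays idle. The state consists of the time and the mode, except that the two
states at the final time are merged. Every binary string of length $jra$,
$0\le j<q$, is the output of exactly one path through the ladder, and there are
no other outputs.

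The \emph{core} consists of three parts in series. The first is a single step,
in which $2^a-1$ letters emit the $2^a-1$ binary strings of length less than
$a$. The second is a $1$-ladder, and the third is a $q$-ladder. Every path
through the core has
\[
n_0=1+2(q-1)+(q+1)(q-1)=q^2+2q-2
\]
steps, and the core has at most $2n_0$ states. Each integer $0\le l<aq^2$ has a
unique representation $l=l_0+al_1+aql_2$ with $0\le l_0<a$ and
$0\le l_1,l_2<q$. Hence each binary string of length less than $aq^2$ is the
output of exactly one path through the core. Since every state lies on such a
path, the core is lossless. The total weight of these paths is
\begin{equation}
\sum_{l=0}^{aq^2-1}2^l\cdot2^{-l}=aq^2.
\end{equation}
For part (a), take $q=\lfloor\sqrt{s/2}\rfloor-1$, so that
$2n_0\le2(q+1)^2\le s$, and apply Lemma \ref{close}(a).

For part (b), let $q$ be the largest power of two with $24q^2\le s$. Then
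$q\ge2$ and $q^2>s/96$. Write $q^2=2^k$, and add three trees to the core.
\begin{enumerate}
\item From a new root, a binary tree of depth $k$ reads $u\in\{0,1\}^k$, copies
it to the output, and ends in a state $p_u$.
\item For each binary string $v$ with $1\le|v|\le k$, the state $p_v$ accepts
only the first letter of $v$. It emits nothing and moves to $p_{v'}$, where $v'$
is the rest of $v$. The state $p_{\nul}$ is the first state of the core.
\item From the last state of the core, a binary tree of depth $k$ reads
$v\in\{0,1\}^k$, emits nothing, and ends in a leaf $e_v$.
\end{enumerate}
This fragment has at most $2n_0+5q^2\le8q^2$ states. It is lossless, because the
first output bits identify the branch taken in the first tree, the final state
identifies the branch taken in the last tree, and the core is lossless. Lemma
\ref{close}(b) extends it to an encoder with at most $24q^2\le s$ states.

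Let $n=n_0+2k$. For all $u,v\in\{0,1\}^k$, the $n$-step paths of the fragment
from $p_u$ to $e_v$ have total weight $aq^2$. Their inputs begin with $u$ and end
with $v$, so different pairs $(u,v)$ use different inputs. The three quantities
in part (b) are therefore at least $aq^2$, $aq^4$ and $aq^6$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{np}]
A proposed $f$ can be verified by the usual test on pairs of states (cf.\
\cite{Even65}). Replace each transition $(z,x)$ by a null edge into a new vertex
$[z,x]$, followed by one edge for each output bit and a null edge into $g(z,x)$.
Let a pair of vertices advance either by a null edge in one coordinate, or by
edges carrying the same bit in both. After their common prefix is removed, two
paths that violate the IL property either begin with different letters, or one
of them is empty and the other is an idle cycle. So the encoder fails to be IL
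exactly when it has an idle cycle, or when some pair $(z',z')$ can be reached
from a pair $([z,x],[z,x'])$ with $x\ne x'$. This is decidable in polynomial
time, and so the problem is in NP.

For hardness, we reduce from graph 4-colorability, which is NP-complete
\cite{GJ79}. Let $\Gamma$ be a simple graph without isolated vertices, with
edges numbered $1,\ldots,m$, and let $\chi$ assign a two-bit string to each
vertex. Define a fragment $F_\chi$ over $\calX=\{0,1\}$, with root $R_1$, as
follows.
\begin{enumerate}
\item For $1\le i\le m$, the state $R_i$ moves to $A_i$ on the letter 1 and, if
$i<m$, to $R_{i+1}$ on the letter 0. It emits the letter read.
\item If edge $i$ is $\{u,v\}$, the two letters lead from $A_i$ to $P_u$ and
$P_v$, with null output.
\item The state $P_v$ moves to $Q_{v,1}$ on the letter 0 and emits $\chi(v)$.
\item For $1\le j\le\deg v$, the state $Q_{v,j}$ moves to $B_i$ on the letter 1,
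where $i$ is the $j$-th edge at $v$. If $j<\deg v$, it moves to $Q_{v,j+1}$ on
the letter 0. Both outputs are null.
\end{enumerate}
Consider a path from the root. Its output shows which $A_i$, if any, it visits.
If it continues beyond $A_i$, it is determined by its final state and by the
endpoint $v$ of edge $i$ that it selects. A final state $P_v$ or $Q_{v,j}$
determines $v$. So does a final state $B_{i'}$ with $i'\ne i$, because two edges
share at most one vertex. There remain the two paths from $A_i$ to $B_i$, whose
outputs are $\chi(u)$ and $\chi(v)$. Thus $F_\chi$ is lossless if and only if
$\chi$ is a proper coloring.

Add to $F_\chi$ the transitions of Lemma \ref{close}(b), with $b=1$. The
resulting length assignment $(g,\ell)$ is irreducible, has $L_{\max}=5$, does
not depend on $\chi$, and is computable in polynomial time. If $\Gamma$ has a
proper 4-coloring, the lemma gives an IL encoder with these lengths. Conversely,
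if $f$ is an IL output function with these lengths, the two paths from $A_i$ to
$B_i$ have different outputs for every $i$. So $v\mapsto f(P_v,0)$ is a proper
4-coloring.

It remains to verify (\ref{count}) for every $\Gamma$. Label each path by its
output, with one change: at a transition from $P_v$ to $Q_{v,1}$, write $0x$ in
place of $\chi(v)$, where $x$ is the preceding input letter. If the path begins
at $P_v$, write $00$ for that first step. The label of $(z,w)$ has $\ell(z,w)$
bits. The label of a maximal segment inside the fragment depends only on that
segment. Together with the end states, it determines the segment, because $x$
records the choice made at $A_i$. The decoder in the proof of Lemma
\ref{close}(b) uses only this property and the lengths. It therefore recovers
every path from its label and end states, which proves (\ref{count}).
\end{proof}

\section{Converse Bounds from the Uniform GKI}
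\label{converses}

We finally determine, within an additive constant, how far the expected output
length of an IL FS encoder can fall below the entropy of its input. Let $X^n$
have an arbitrary distribution $P$, and let the initial state $z$ be fixed. By
Jensen's inequality,
\begin{equation}
\label{jensen}
H(X^n)-\bE\{\ell(z,X^n)\}
=\bE\left\{\log\frac{2^{-\ell(z,X^n)}}{P(X^n)}\right\}
\le\log\sum_{x^n}2^{-\ell(z,x^n)}.
\end{equation}
Theorem \ref{main} then gives
\begin{equation}
\label{fixed}
\bE\{L[f(z,X^n)]\}\ge H(X^n)-2\log s-\log\log\alpha.
\end{equation}
Now let the initial state be a random variable $Z$ that may depend on $X^n$.
Applying (\ref{fixed}) conditionally on $Z$, and using
$H(X^n|Z)\ge H(X^n)-\log s$, we obtain
\begin{equation}
\label{random}
\bE\{L[f(Z,X^n)]\}\ge H(X^n)-3\log s-\log\log\alpha.
\end{equation}
The corresponding bound in \cite[Section 5]{Merhav26} assumes irreducibility and
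subtracts $2\log s+(s-1)L_{\max}$.

Neither (\ref{fixed}) nor (\ref{random}) can be improved by more than an absolute
constant, as a bound valid for all $n$ and all distributions. Indeed,
(\ref{jensen}) is an equality when $P(x^n)$ is proportional to
$2^{-\ell(z,x^n)}$. For (\ref{random}), take $P(x^n)$ proportional to
$2^{-\min_z\ell(z,x^n)}$, and let $Z$ be a minimizing state. Since
$a\ge\frac12\log\alpha$, for every $s\ge96$ the encoder and block length of
Theorem \ref{tight}(b) come within $1+2\log96<15$ bits of (\ref{fixed}), and
within $1+3\log96<21$ bits of (\ref{random}).

For an individual sequence $x^N$, let $n$ divide $N$, and let $\hat H_n$ be the
entropy of the empirical distribution of the $N/n$ non-overlapping $n$-blocks.
Take $X^n$ to be one of these blocks, chosen uniformly, and take $Z$ to be the
state of the encoder at its beginning. Then (\ref{random}) shows that every IL
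encoder with $s$ states satisfies
\begin{equation}
\frac{L[f(z_1,x^N)]}{N}\ge\frac{\hat H_n}{n}-\frac{3\log s+\log\log\alpha}{n}.
\end{equation}
For a fixed alphabet, the subtracted term is small as soon as $n$ is large
compared with $\log s$. The term obtained from (\ref{old}) is small only when
$n$ is large compared with $sL_{\max}$.

\end{document}
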